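# Distributionally Robust Average-Reward Reinforcement Learning with a Shared Budget: When the Number of Actions Does Not Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward distributionally robust reinforcement learning with $S$ states and $A$ actions, under S-rectangular uncertainty in which the actions at a state share a budget $A\delta$. Lu, Chen and Si (2026) proved sample complexities of order $SA\varepsilon^{-2}$ for estimating the robust gain and for learning a policy. Their bounds cover Kullback–Leibler (KL), $f_k$, total variation (TV) and Wasserstein sets alike. We show that at a fixed radius these problems have three different complexities. First, the gain can be estimated at rate $\varepsilon^{-2}$ from a *total* number of samples that does not depend on $A$. For TV and Wasserstein sets this holds for every nominal model, and for divergence sets it holds once the supports are known. For TV, our bound is optimal up to logarithms in the bias span, the radius and the accuracy. Second, for KL and $f_k$ sets, policy learning has minimax complexity $\widetilde\Theta(SA\varepsilon^{-1}+S\varepsilon^{-2})$ when the other parameters are fixed, with no gap or curvature condition. Third, for TV sets, policy learning does require $\Omega(SA\varepsilon^{-2})$ samples.

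## 1 Introduction

A policy trained by reinforcement learning (RL) is often deployed under dynamics that differ from those of the simulator. Distributionally robust RL (DR-RL) guards against this by optimizing the worst case over a set of transition kernels (Iyengar, 2005; Nilim and El Ghaoui, 2005). An SA-rectangular set gives each state-action pair its own budget. An S-rectangular set lets the actions at one state share a budget (Wiesemann et al., 2013), usually normalized to $A\delta$.

Lu et al. (2026) gave the first average-reward sample complexity bounds for S-rectangular sets. They obtain one bound for eight models: four kinds of ball under both rectangularity structures. Their analysis estimates every transition row to the final accuracy. We ask whether this is necessary when the budget is shared.

It is not. The adversary can hold the controller to a payoff level exactly when the *average* price of pushing an action down to that level is at most $\delta$. The Bellman update is therefore governed by an average over actions, and an average can be estimated without estimating each term.

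Let $H$ be one plus the robust optimal bias span, and let $p_\wedge$ be the smallest positive nominal transition probability. Our contributions are as follows.

- **Gain estimation independent of $A$.** For TV sets, $\widetilde O\big(SH^2\delta^{-1}\varepsilon^{-2}\min\{S,H/\varepsilon\}\big)$ samples suffice, however many actions there are. Analogous bounds hold for the other three families (Theorem 1).
- **Fast policy learning for divergence sets.** For KL sets, a plug-in policy is $\varepsilon$-optimal after
$$\widetilde O\Big(\frac{SAH}{p_\wedge\delta\,\varepsilon}+\frac{SH^2}{p_\wedge\delta\,\varepsilon^2}\Big)$$
samples, and similarly for $f_k$ sets. The algorithm needs no prior knowledge (Theorem 2).
- **Lower bounds.** For TV sets with many actions, gain estimation needs $\Omega(SH^2\delta^{-1}\varepsilon^{-2})$ samples (Theorem 3). Policy learning needs $\Omega(SA\delta^{-1}\varepsilon^{-1}+S\varepsilon^{-2})$ samples for divergence sets and $\Omega(SA\varepsilon^{-2})$ for TV sets (Theorem 4).

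Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, and Section 5 describes the hard instances for policy learning. Proofs are in the appendices.

## 2 Literature Review

**Average-reward DR-RL.** Wang and Si (2025) developed the constant-gain Bellman theory for S-rectangular sets. For SA-rectangular sets, Chen et al. (2025) proved sample complexity bounds under uniform ergodicity. Yang et al. (2026) found the SA-rectangular minimax rate for TV, which contains the factor $SA\varepsilon^{-2}$. The closest work to ours is Lu et al. (2026), whose model and discounted reduction we use.

**Discounted S-rectangular DR-RL.** The first bounds are due to Yang et al. (2022). Li et al. (2025) improved them to $\widetilde O(SAp_\wedge^{-1}(1-\gamma)^{-4}\varepsilon^{-2})$ for divergence sets with budget $A\delta$, at every radius. They describe this as optimal in $S$, $A$ and $\varepsilon$, by comparison with a $\chi^2$ lower bound of Yang et al. (2022). Corollary 1 below shows that, at fixed $\delta$, $\gamma$ and $p_\wedge$, no lower bound of order $A\varepsilon^{-2}$ holds for these sets uniformly in $A$ and $\varepsilon$. In a different direction, Wang (2026) replaces the joint action count by the largest individual one in SA-rectangular Markov games.

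**Techniques.** The threshold form of the Bellman update and its sensitivity to the budget are due to Ho et al. (2022, 2026), who use them for computation. Derman et al. (2021) observed that S-rectangular robustness regularizes the policy. Multilevel Monte Carlo is due to Giles (2008). It has been applied to nested expectations (Giles and Haji-Ali, 2019) and, within a single transition row, to DR-RL (Liu et al., 2022). Wang et al. (2022) estimate functionals of a population of bandit arms. Our leave-one-state-out argument follows Agarwal et al. (2020).

**Table 1.** Total samples for S-rectangular average-reward problems. The normalized radius $b$ and the factor $\kappa$ are defined in Section 3.1, and KL is the case $k=1$.

| Task | Sets | Sample complexity | Origin |
|---|---|---|---|
| Gain | all four | $\widetilde O(SAH^2p_\wedge^{-1}\varepsilon^{-2})$ | Lu et al. (2026) |
| Gain | all four (known supports for KL, $f_k$) | $\widetilde O(\kappa SH^2b^{-1}\varepsilon^{-2}\min\{S,H/\varepsilon\})$ | Theorem 1 |
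| Gain | TV | $\Omega(SH^2\delta^{-1}\varepsilon^{-2})$ | Theorem 3 |
| Policy | all four | $\widetilde O(SAH^2p_\wedge^{-2}\varepsilon^{-2})$ | Lu et al. (2026) |
| Policy | KL, $f_k$ | $\widetilde O(SAHp_\wedge^{-1}\delta^{-1}\varepsilon^{-1}+SH^2p_\wedge^{-k}\delta^{-1}\varepsilon^{-2})$ | Theorem 2 |
| Policy | KL, $f_k$ | $\Omega(SA\delta^{-1}\varepsilon^{-1}+S\varepsilon^{-2})$ | Theorem 4 |
| Policy | TV | $\Omega(SA\varepsilon^{-2})$ | Theorem 4 |

## 3 Preliminaries and Problem Formulation

### 3.1 Robust MDPs with a shared budget

The state and action sets $\mathcal S,\mathcal A$ have sizes $S,A$. The reward $r(s,a,s')\in[0,1]$ is known. A generative model returns independent draws from any nominal row $p_{s,a}$. We write $p[f]=\sum_{s'}p(s')f(s')$ and $\operatorname{Span}(f)=\max f-\min f$. At state $s$ the adversary chooses from
$$\mathcal P_s=\Big\{(q_a)_{a\in\mathcal A}\in\Delta(\mathcal S)^{\mathcal A}:\ \frac1A\sum_a d(q_a,p_{s,a})\le b\Big\}.$$
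There are two kinds of set.

- *Divergence sets.* Here $d(q,p)=p[f_k(q/p)]$ if $q\ll p$, and $d(q,p)=\infty$ otherwise. For $k>1$, $f_k(x)=(x^k-kx+k-1)/(k(k-1))$. KL corresponds to $f_1(x)=x\log x-x+1$. We put $b=\delta$, $\kappa=p_\wedge^{-k}$ and $E_{s,a}=\operatorname{supp}p_{s,a}$.
- *Distance sets.* Here $d=(W_\ell/\rho_{\max})^\ell$, where $W_\ell$ is the Wasserstein distance for a metric $\rho$ of diameter $\rho_{\max}$. We put $b=(\delta/\rho_{\max})^\ell$, $\kappa=1$ and $E_{s,a}=\mathcal S$. TV is the case of the discrete metric with $\ell=1$.

These are the S-rectangular sets of Lu et al. (2026). We assume $0<b\le1$. The letters $K$ and $c$ denote positive constants that depend at most on $k$ and may change between occurrences.

### 3.2 Gain and bias span

For a stationary policy $\pi$ and $\gamma\in[0,1]$, let
$$\mathcal T^\pi_\gamma(v)(s)=\min_{q\in\mathcal P_s}\sum_a\pi(a|s)\,q_a[r(s,a,\cdot)+\gamma v],\qquad \mathcal T_\gamma=\max_\pi\mathcal T_\gamma^\pi,\qquad \mathcal T=\mathcal T_1 .$$
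For $\gamma<1$, let $v_\gamma^*$ be the fixed point of $\mathcal T_\gamma$. The robust gain $g^\pi(s)$ is the infimum, over history-dependent adversaries, of the upper limit of the expected average reward from $s$.

**Assumption 1.** There are $u^*\in\mathbb R^{\mathcal S}$ and $g^*\in\mathbb R$ with $\mathcal T(u^*)=u^*+g^*\mathbf 1$. We write $H=1+\operatorname{Span}(u^*)$ for any such solution.

Then $g^*$ is the optimal robust gain (Wang and Si, 2025; Lu et al., 2026, Section 3.3). A policy is $\varepsilon$-optimal if $g^\pi\ge g^*-\varepsilon$ at every state.

For distance sets, Assumption 1 always holds with $H\le1+1/b$ (Lu et al., 2026, Proposition 2 and Theorem 2). For divergence sets it holds under their weak communication and small-radius conditions. It also holds at *every* radius if the nominal chain is irreducible under each stationary policy (Lemma 1(d)).

## 4 Structural Properties and Learning Guarantees

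### 4.1 The Bellman update as an average over actions

The price of making a payoff $y$ nonpositive in expectation is
$$C(p,y)=\min\{d(q,p):q\in\Delta(\mathcal S),\ q[y]\le0\}.$$
It is nondecreasing in $y$. Given $s$, $v$ and $\gamma$, put $z_a=r(s,a,\cdot)+\gamma v$ and
$$R=1+\operatorname{Span}(v),\qquad w_0=\max_a\min_{s'\in E_{s,a}}z_a(s'),\qquad \Phi(w)=\frac1A\sum_aC(p_{s,a},z_a-w).$$

**Proposition 1** (cf. Ho et al., 2022, 2026). *On $[w_0,\infty)$ the function $\Phi$ is finite, convex and nonincreasing, and*
$$\mathcal T_\gamma(v)(s)=\min\{w\ge w_0:\Phi(w)\le b\}.$$
*Moreover,*
$$\Phi(w+tR)\le(1-t)\Phi(w)\qquad(w\ge w_0,\ 0\le t\le1).\tag{1}$$

So it suffices to estimate $\Phi$ to relative accuracy $\eta$ near the level $b$. Sampling $b^{-1}\eta^{-2}$ actions and estimating each to accuracy $\eta$ would cost $b^{-1}\eta^{-4}$ samples. Our multilevel estimator removes a factor $\eta^{-2}$. Its variance is large only where $\Phi$ is steep, and there an error in $\Phi$ barely moves the threshold.

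**Proposition 2.** *For divergence sets, suppose that the supports and $p_\wedge$ are known. Let $\eta\le1/2$ be a power of two and let $\beta\in(0,1/2)$. One can draw $\widetilde O(\kappa b^{-1}\eta^{-2})\log(1/\beta)$ samples at state $s$, without reference to $v$, and build an estimate $\widetilde{\mathcal T}_\gamma(\cdot)(s)$ such that for each fixed $v$*
$$\mathbb P\Big(\big|\widetilde{\mathcal T}_\gamma(v)(s)-\mathcal T_\gamma(v)(s)\big|>4\eta(1+\operatorname{Span}v)\Big)\le\beta .$$
*The hidden logarithms do not involve $A$.*

A known lower bound on $p_\wedge$ may be used in its place.

### 4.2 Gain estimation

**Algorithm 1 (subsampled gain estimation).** The input is a power of two $\eta\le1/2$. Write $\widetilde{\mathcal T}=\widetilde{\mathcal T}_1$.

- If $1/\eta\le S$, set $v_0=0$ and $v_{t+1}=\widetilde{\mathcal T}(v_t)$, with fresh samples at each step. Return $\widehat g=\eta\,v_{1/\eta}(s_0)$ for any fixed state $s_0$.
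- Otherwise, draw one set of samples, let $\mathcal V=(\eta\mathbb Z\cap[0,1/\eta])^{\mathcal S}$, and return the positive part $\widehat g$ of
$$\max_{v\in\mathcal V}\Big\{\min_s\big(\widetilde{\mathcal T}(v)(s)-v(s)\big)-4\eta(1+\operatorname{Span}v)\Big\}.$$

**Theorem 1.** *Under Assumption 1 and the conditions of Proposition 2, Algorithm 1 uses $\widetilde O(\kappa Sb^{-1}\eta^{-2}\min\{S,1/\eta\})$ samples, and $|\widehat g-g^*|\le K\eta H$ with probability at least $1-\beta$. Thus accuracy $\varepsilon$ is reached with*
$$\widetilde O\Big(\frac{\kappa SH^2}{b\,\varepsilon^2}\min\Big\{S,\frac H\varepsilon\Big\}\Big)$$
*samples in total. This number does not depend on $A$, even logarithmically.*

For distance sets, $\widetilde O(S^2b^{-3}\varepsilon^{-2})$ samples therefore suffice for every nominal MDP. When $A$ is large, almost all actions are never tried. For divergence sets, unknown supports can be found with $\widetilde O(SA/p_\wedge)$ samples, a cost independent of $\varepsilon$.

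### 4.3 Policy learning

For divergence sets, put $L=\log(10S^2An^3/\beta)$ and
$$\alpha(p)=\min\Bigg\{\sqrt{\frac L{np}},\ \ \sqrt{\frac{L}{nA\delta p^{k}}}+\frac{L}{n\delta p}\Bigg\}.$$

**Algorithm 2 (plug-in policy).**

1. Draw $n$ samples from each row. Form the empirical rows $\widehat p_{s,a}$, and let $\widehat p_\wedge$ be their smallest positive entry.
2. Set $1-\gamma=\min\{1,\lceil n\alpha(\widehat p_\wedge)\rceil/n\}$. Compute the fixed point $\widehat v$ of the operator $\widehat{\mathcal T}_\gamma$ centered at the empirical rows.
3. At each state $s$, put $\widehat y_a=r(s,a,\cdot)+\gamma\widehat v-\widehat v(s)$. If some $\widehat y_a$ is nonnegative on $\operatorname{supp}\widehat p_{s,a}$, play that action. Otherwise let $\widehat\pi(a|s)\propto\widehat\lambda_a$, where $\widehat\lambda_a$ is a Lagrange multiplier of the constraint $q[\widehat y_a]\le0$ in $C(\widehat p_{s,a},\widehat y_a)$.

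Step 3 selects an optimal policy of the empirical model. The algorithm is thus that of Lu et al. (2026) with a different discount factor.

**Theorem 2.** *Consider a divergence set under Assumption 1, and let $n\ge48L/p_\wedge$. With probability at least $1-\beta$,*
$$\|(1-\gamma)\widehat v-g^*\mathbf 1\|_\infty+\|g^{\widehat\pi}-g^*\mathbf 1\|_\infty\le KH\alpha(p_\wedge).$$
*Hence, for $\varepsilon\le1$, the total number of samples needed for an $\varepsilon$-optimal policy is*
$$\widetilde O\Big(\min\Big\{\frac{SAH^2}{p_\wedge\varepsilon^2},\ \ \frac{SAH}{p_\wedge\delta\varepsilon}+\frac{SH^2}{p_\wedge^k\delta\varepsilon^2}\Big\}\Big).$$

The first-order errors of different actions cancel in $\Phi$. What remains for each action is of order $1/n$, uniformly over payoffs. Both arguments also apply with a fixed discount factor, where Assumption 1 is not needed.

**Corollary 1.** *Fix $\gamma<1$ and $\varepsilon\le1$. Under the conditions of Proposition 2, $v_\gamma^*$ can be estimated within $\varepsilon$ from $\widetilde O(\kappa Sb^{-1}(1-\gamma)^{-5}\varepsilon^{-2})$ samples. For divergence sets with unknown supports, an $\varepsilon$-accurate value and an $\varepsilon$-optimal discounted policy can be learned from*
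$$\widetilde O\Big(\frac{SA}{p_\wedge\delta(1-\gamma)^2\varepsilon}+\frac{S}{p_\wedge^k\delta(1-\gamma)^4\varepsilon^2}\Big)$$
*samples. Both statements hold with probability at least $1-\beta$.*

### 4.4 Lower bounds

An algorithm may now choose up to $N$ queries adaptively. It must succeed with probability at least $3/4$ on every instance of the stated class.

**Theorem 3.** *Consider TV sets with $S\ge2$, $4\le\bar H\le1/\delta$ and $\varepsilon\le1/24$. For all sufficiently large $A$, estimating $g^*$ within $\varepsilon$ on instances with $H\le\bar H$ requires $N\ge cS\bar H^2/(\delta\varepsilon^2)$.*

**Theorem 4.** *Let $S$ be a multiple of $6$, and let $\delta\le c$, $A\ge1/\delta$ and $\varepsilon\le c\delta$. Consider instances with known supports, $H\le2$, $p_\wedge\ge1/8$, and a nominal chain that is irreducible under every stationary policy. Returning an $\varepsilon$-optimal stationary policy requires*
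$$N\ge\frac{cSA}{\varepsilon^2}\quad\text{for TV sets},\qquad N\ge c\Big(\frac{SA}{\delta\varepsilon}+\frac S{\varepsilon^2}\Big)\quad\text{for divergence sets}.$$

On this class, the minimax complexity for divergence sets is therefore $\widetilde\Theta(SA/\varepsilon+S/\varepsilon^2)$ at fixed $\delta$. When $A\ge1/\varepsilon$ it is $\widetilde\Theta(SA/(\delta\varepsilon))$, including the dependence on $\delta$. Both TV lower bounds transfer to Wasserstein sets with the discrete metric, with $\delta^\ell$ in place of $\delta$.

*Remark (scope).* The savings in $A$ appear when the total budget $Ab$ is large. For distance sets this lies within the assumptions of Lu et al. (2026). Their radius condition for divergence sets forces $\delta=O(1/A)$, and in that regime Theorem 2 only improves their $p_\wedge^{-2}$ to $p_\wedge^{-1}$. Theorems 1 and 3 differ by the factor $\min\{S,H/\varepsilon\}$. We do not show that Theorem 2 is sharp in $H$ or $p_\wedge$, or that its second term is sharp in $\delta$. All bounds count samples, and the grid search in Algorithm 1 takes time exponential in $S$.

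## 5 Hard Instances

We report no simulations. The following family shows where the two policy-learning exponents come from.

**Definition 1 (ring).** Let $m=S/3$. There are decision states $i\in\mathbb Z_m$ and outcome states $i^+,i^-$. Action $a$ at $i$ leads to $i^+$ with probability $\vartheta_{i,a}$ and to $i^-$ otherwise. The reward is $1$ for reaching $i^+$ and $0$ for any other destination. From $i^\pm$, every action leads to $i+1$, and every transition has reward $1/2$.

About $\delta A$ good actions, called *anchors*, absorb much of the budget and fix the threshold at $1/2$. Order $A$ further actions come in pairs with success probabilities $1/2\pm x$. Ranking these pairs takes order $A/x^2$ samples per state.

If the policy misranks a pair, the adversary need not attack its better member. This frees a budget of $x$ under TV, but only of order $x^2$ under a divergence. Misranking a constant fraction of the pairs then loses order $x$ under TV and order $x^2/\delta$ under a divergence.

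## References

- Agarwal, A., Kakade, S., Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Chen, Z., Wang, S., Si, N. (2025). Sample complexity of distributionally robust average-reward reinforcement learning. *NeurIPS*.
- Derman, E., Geist, M., Mannor, S. (2021). Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.
- Giles, M. B., Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertainty Quantification* 7.
- Ho, C. P., Petrik, M., Wiesemann, W. (2022). Robust $\phi$-divergence MDPs. *NeurIPS*.
- Ho, C. P., Petrik, M., Wiesemann, W. (2026). Efficient algorithms for robust Markov decision processes with $s$-rectangular ambiguity sets. arXiv:2602.05591.
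- Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research* 30.
- Li, Z., Wang, S., Si, N. (2025). Near-optimal sample complexities of divergence-based S-rectangular distributionally robust reinforcement learning. arXiv:2505.12202.
- Liu, Z., et al. (2022). Distributionally robust Q-learning. *ICML*.
- Lu, C., Chen, Z., Si, N. (2026). Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727.
- Nilim, A., El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53.
- Wang, S., Si, N. (2025). Bellman optimality of average-reward robust Markov decision processes with a constant gain. Preprint.
- Wang, Yifei, Baharav, T., Han, Y., Jiao, J., Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*.
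- Wang, Yue (2026). Breaking the joint action space dependence in distributionally robust multi-agent reinforcement learning. arXiv:2611.32812.
- Wiesemann, W., Kuhn, D., Rustem, B. (2013). Robust Markov decision processes. *Mathematics of Operations Research* 38.
- Yang, W., Zhang, L., Zhang, Z. (2022). Toward theoretical understandings of robust Markov decision processes: sample complexity and asymptotics. *Annals of Statistics* 50.
- Yang, Y., Chen, Y., Chi, Y. (2026). Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545.

## Appendix A: Basic Properties

**Proof of Proposition 1.** The set $\mathcal P_s$ is convex and compact, so the minimax theorem gives $\mathcal T_\gamma(v)(s)=\min_{q\in\mathcal P_s}\max_aq_a[z_a]$. This is at most $w$ exactly when every action can be brought down to $w$ within the budget. That means $w\ge w_0$ and $\Phi(w)\le b$.

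Each price is the value of a convex program as a function of its right-hand side. It is therefore convex and nonincreasing in $w$, and it is finite for $w\ge w_0$. Since $z_a\le w_0+R$, we have $\Phi(w+R)=0$ for $w\ge w_0$. Convexity now gives (1). ∎

**Lemma 1.** *Statements (a) and (b) hold under Assumption 1, and (c) and (d) hold in general.*

(a) *For every $v$, $\min_s(\mathcal T(v)-v)(s)\le g^*$.*

(b) *For $\gamma<1$, $\|v_\gamma^*-g^*\mathbf 1/(1-\gamma)\|_\infty\le\operatorname{Span}(u^*)$.*

(c) *If $\mathcal T_\gamma^\pi(v)\ge v-h\mathbf 1$, then $g^\pi\ge(1-\gamma)\min v-h$.*

(d) *If the nominal chain is irreducible under every stationary policy, then Assumption 1 holds.*

These are standard comparison arguments; see Wang and Si (2025) and Lu et al. (2026).

*Proof.* (a) The operator $\mathcal T$ is monotone and commutes with adding constants. Evaluate at a state that maximizes $v-u^*$.

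(b) Normalize $\min u^*=0$ and note that $\mathcal T_\gamma(v)=\mathcal T(\gamma v)$. The vector $\bar v=u^*+g^*/(1-\gamma)$ satisfies $\mathcal T_\gamma(\bar v)\le\bar v$. The vector $\underline v=\bar v-\operatorname{Span}(u^*)$ satisfies $\mathcal T_\gamma(\underline v)\ge\underline v$. Iterating gives $\underline v\le v^*_\gamma\le\bar v$.

(c) Against any adversary, the expected reward at time $t$ is at least $\mathbb E[v(S_t)-\gamma v(S_{t+1})]-h$. Sum over $t$ and average.

(d) The nominal rows are feasible, so $v_\gamma^*(s)\le1+\max_ap_{s,a}[v_\gamma^*]$. Iterate under a maximizing deterministic policy until the chain hits a minimizer of $v_\gamma^*$. This bounds $\operatorname{Span}(v_\gamma^*)$ by the largest nominal expected hitting time, uniformly in $\gamma$. Any limit point of $(v_\gamma^*-v_\gamma^*(s_0),\,(1-\gamma)v_\gamma^*(s_0))$ as $\gamma\uparrow1$ solves the Bellman equation. ∎

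**Lemma 2.** *Consider a divergence set and $\eta\in(0,1]$. If $p'\ge(1-\eta)p$ and $\operatorname{Span}(y)\le R$, then $C(p',y-\eta R)\le C(p,y)$. If $|\widehat p_{s,a}-p_{s,a}|\le\eta p_{s,a}$ for all rows, then for all $\pi$ and $v$,*
$$\|\widehat{\mathcal T}^\pi_\gamma(v)-\mathcal T^\pi_\gamma(v)\|_\infty\le\eta(1+\operatorname{Span}v).$$

*Proof.* Write $p'=(1-\eta)p+\eta\mu$ with $\mu\in\Delta(\mathcal S)$, and map $q$ to $q'=(1-\eta)q+\eta\mu$. Joint convexity gives $d(q',p')\le d(q,p)$, and $q'[y]\le q[y]+\eta R$. This proves the first claim. For the second, which is a bound of the type proved by Lu et al. (2026), apply the same map to every row. Do this in both directions, using $\widehat p\ge(1-\eta)p$ and $p\ge(1-\eta)\widehat p$. ∎

## Appendix B: Dual Forms and Perturbation Bounds

Call a payoff $y$ *admissible* for the row $p=p_{s,a}$ if it has a negative entry in $E_{s,a}$. The payoffs $z_a-w$ are all admissible exactly when $w>w_0$.

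For a divergence set, let $G(t)=\frac1k(1+(k-1)t)_+^{k/(k-1)}$ if $k>1$, and $G(t)=e^t$ if $k=1$. The conjugate of $f_k$ on $[0,\infty)$ is $G-1/k$. Define
$$J_p(\theta,\lambda)=\theta+\tfrac1k-p[G(\theta-\lambda y)].$$
Fenchel's inequality gives, for every distribution $q\ll p$,
$$\lambda\,q[y]\ge J_p(\theta,\lambda)-d(q,p).\tag{2}$$

For admissible $y$, Slater's condition holds. Hence $C:=C(p,y)=\max_{\theta\in\mathbb R,\lambda\ge0}J_p(\theta,\lambda)$. Fix a maximizer and put
$$t=\theta-\lambda y,\qquad x=G'(t),\qquad \Gamma=G(t)=x^k/k,$$
as functions on $\operatorname{supp}p$. The optimal distribution is $q=px$, and $\lambda q[y]=0$. Since $x\le1/p_\wedge$,
$$0\le\Gamma\le\kappa,\qquad M:=k\,p[\Gamma]=q[x^{k-1}]=1+k(k-1)C\le p_\wedge^{1-k}.\tag{3}$$

The next lemma is the source of the fast rate. Its remainder does not depend on the scale or the variance of $y$.

**Lemma 3.** *Let $y$ be admissible and let $|\widehat p-p|\le\eta p$ with $\eta\le1/4$. Use hats for the objects above computed at $\widehat p$, and put $Z=(p-\widehat p)[\Gamma]$. Then*
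$$Z\le\widehat C-C\le\widehat C-J_p(\widehat\theta,\widehat\lambda)\le Z+2\eta^2(M+\widehat M).\tag{4}$$
*Moreover, $\operatorname{Var}_p(\Gamma)\le2\kappa C$.*

*Proof.* The first two inequalities follow from $\widehat C\ge J_{\widehat p}(\theta,\lambda)=C+Z$ and $C\ge J_p(\widehat\theta,\widehat\lambda)$. For the third, put
$$Y=p\big[|\widehat\Gamma-\Gamma|\big],\qquad W=p\big[(\widehat x-x)(\widehat t-t)\big].$$
We have $\widehat C-J_p(\widehat\theta,\widehat\lambda)=(p-\widehat p)[\widehat\Gamma]\le Z+\eta Y$. It remains to show that $Y\le2\eta(M+\widehat M)$.

The function $G'$ is locally absolutely continuous, and $(G')^2=kGG''$ almost everywhere. Cauchy–Schwarz on the interval between $t$ and $\widehat t$ gives, pointwise,
$$(\widehat\Gamma-\Gamma)^2\le k\max\{\Gamma,\widehat\Gamma\}\,(\widehat x-x)(\widehat t-t).$$
A second application of Cauchy–Schwarz, under $p$, gives
$$Y^2\le k\,p[\Gamma+\widehat\Gamma]\,W\le\frac{M+\widehat M}{1-\eta}\,W.$$

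By complementary slackness, $(\widehat q-q)[\widehat t-t]=\widehat\lambda q[y]+\lambda\widehat q[y]\le0$. On the other hand, considering the two signs of $\widehat t-t$ shows that, pointwise,
$$(\widehat p\,\widehat x-px)(\widehat t-t)\ge p\Big\{(1-\eta)(\widehat x-x)(\widehat t-t)-\eta\min\{x,\widehat x\}\,|\widehat t-t|\Big\}.$$
Convexity of $G$ gives $\min\{x,\widehat x\}|\widehat t-t|\le|\widehat\Gamma-\Gamma|$. Summing over states yields $(1-\eta)W\le\eta Y$. Therefore
$$Y\le\frac{\eta(M+\widehat M)}{(1-\eta)^2}\le2\eta(M+\widehat M).$$

For the variance, write $f_k(x)=F(X)$ with $X=x^k$. Then $F(1)=F'(1)=0$ and $F''(X)=k^{-2}X^{1/k-2}\ge k^{-2}\min\{1,X^{-2}\}$. Integrate twice, and use $X-1-\log X\ge(X-1)^2/(2X)$ for $X\ge1$. This gives
$$F(X)\ge\frac{(X-1)^2}{2k^2\max\{1,X\}}.$$
As $X\le\kappa$, we get $(\Gamma-1/k)^2\le2\kappa f_k(x)$. Take expectations under $p$. ∎

For the next lemma, let $\nu=B=1$ for distance sets. For divergence sets, let $\nu=1/p_\wedge$ and $B=p_\wedge^{1-k}(1+\log(1/p_\wedge))$. In both cases $\nu B=\widetilde O(\kappa)$.

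**Lemma 4.** *Let $y$ be admissible with $\operatorname{Span}(y)\le R$. Then $C(p,y)\le B$. For $\sigma\in(0,1]$, from $O(\nu\sigma^{-2}\log(2\nu/(\sigma\beta')))$ draws from $p$ one can compute $X$ such that, with probability at least $1-\beta'$,*
$$\max\{C(p,y-\sigma R),\ C(p,y)-\sigma B\}\le X\le C(p,y).\tag{5}$$

*Proof. Divergence sets.* The bound $C\le B$ follows from (3) if $k>1$, and from $C=q[\log x]$ if $k=1$. The support has at most $\nu$ points, so Chernoff's bound gives $|\widehat p-p|\le\sigma p/3$ with the stated probability. Put
$$X=\inf\{C(p',y):p'\in\Delta(\mathcal S),\ |\widehat p-p'|\le\sigma p'/3\}.$$
On that event $X\le C(p,y)$. Every $p'$ in the infimum has the same support as $p$ and satisfies $p'\le(1+\sigma)p$. Lemma 2 gives $C(p',y)\ge C(p,y-\sigma R)$. By (3),
$$C(p',y)\ge J_{p'}(\theta,\lambda)\ge C-\sigma p[\Gamma]\ge C-\sigma B.$$

*Distance sets.* Here $d\le1$. Linear programming duality gives $C(p,y)=\sup_{\lambda>0}p[\psi_\lambda]$, where
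$$\psi_\lambda(s')=\min_{s''}\big\{\lambda y(s'')+(\rho(s',s'')/\rho_{\max})^\ell\big\}.$$
The function $h_\lambda=(\psi_\lambda-\lambda\min y)/\min\{1,\lambda R\}$ takes values in $[0,1]$. It is continuous in $\lambda$, pointwise nonincreasing on $(0,1/R]$, and pointwise nondecreasing on $[1/R,\infty)$.

Hence $O(1/\sigma)$ members of this family, including its limits at $0$ and $\infty$, bracket every $h_\lambda$ within $\sigma/4$ in $L^1(p)$. Apply Hoeffding's inequality to these members. With the stated probability, $\sup_\lambda|(\widehat p-p)[h_\lambda]|\le\sigma/2$. Put
$$X=\sup_{\lambda>0}\big\{\widehat p[\psi_\lambda]-\tfrac\sigma2\min\{1,\lambda R\}\big\}.$$
Then $\sup_\lambda\{p[\psi_\lambda]-\sigma\min\{1,\lambda R\}\}\le X\le C(p,y)$. Replacing $y$ by $y-\sigma R$ subtracts $\sigma\lambda R$ from $\psi_\lambda$, so this is (5). ∎

## Appendix C: The Subsampled Bellman Operator

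**Proof of Proposition 2.** Write $\eta=2^{-J}$, $\sigma_j=2^{-j}$ and $\tau=\mathcal T_\gamma(v)(s)$. The number $w_0$ is known. Fix a level $w>w_0$.

*The estimator.* Draw an action $a$ uniformly. Put $X_0=0$. Let $X_j$ be the maximum of $X_{j-1}$ and the statistic of Lemma 4 for $(p_{s,a},z_a-w)$ at accuracy $\sigma_j$. For $j=1,\dots,J$, average
$$m_j=\Big\lceil\frac{2JB\sigma_{j-1}^2}{b\eta^2}\Big\rceil$$
independent copies of $X_j-X_{j-1}$, each with a newly drawn action. Let $\widetilde\Phi(w)$ be the sum of these $J$ independent averages.

Take $\beta'=1/(8J\sum_jm_j)$ in Lemma 4. A copy at level $j$ uses $\widetilde O(\nu\sigma_j^{-2})$ samples, so the total is $\widetilde O(\nu Bb^{-1}\eta^{-2})$. The sampling depends on neither $v$ nor $w$.

*Its variance.* For the analysis, clip each statistic to its interval (5). This changes $\widetilde\Phi(w)$ with probability at most $1/8$. After clipping, every $X_j$ satisfies (5) with $\sigma=\sigma_j$. This includes $X_0=0$. In particular,
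$$\Phi(w+\eta R)\le\mu:=\mathbb E\widetilde\Phi(w)=\mathbb EX_J\le\Phi(w).$$

Put $D=\mu-\Phi(w+2\eta R)$, so that $D\ge\Phi(w+\eta R)-\Phi(w+2\eta R)$. By convexity, beyond $w+2\eta R$ the function $\Phi$ drops by at most $D$ over each step of length $\eta R$. Since $\sigma_{j-1}\ge2\eta$,
$$\mathbb E[X_j-X_{j-1}]\le\mu-\Phi(w+\sigma_{j-1}R)\le\sigma_{j-1}D/\eta .$$
Also $0\le X_j-X_{j-1}\le B\sigma_{j-1}$ by (5). Therefore
$$\operatorname{Var}\widetilde\Phi(w)\le\sum_j\frac{B\sigma_{j-1}^2D}{\eta\,m_j}\le\frac{D\eta b}2\le\frac{(D+\eta b)^2}8 .$$
By Chebyshev's inequality, the unclipped estimator lies within $D+\eta b$ of $\mu$ with probability at least $3/4$. In that case
$$\Phi(w+2\eta R)-\eta b\le\widetilde\Phi(w)\le2\Phi(w)-\Phi(w+2\eta R)+\eta b.\tag{6}$$

*Locating the threshold.* Say that $w$ passes if $\widetilde\Phi(w)\le b$. Assume (6).

- If $w\ge\tau+3\eta R$, convexity and (1) give $\widetilde\Phi(w)\le\Phi(w-2\eta R)+\eta b\le(1-\eta)b+\eta b$. So $w$ passes.
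- If $w_0<w<\tau-3\eta R$, then $b<\Phi(w+3\eta R)\le(1-\eta)\Phi(w+2\eta R)$. Hence $\Phi(w+2\eta R)>(1+\eta)b$, and $w$ fails.

Test the levels $w_0+i\eta R$ for $1\le i\le1/\eta+3$. Decide each by a majority over $O(\log(1/(\eta\beta)))$ independent repetitions. With probability at least $1-\beta$, all levels covered by the two cases are decided as stated. Return the smallest level that passes, or $w_0$ if none does. Since $w_0\le\tau\le w_0+R$, the output lies in $[\tau-3\eta R,\tau+4\eta R]$. ∎

**Proof of Theorem 1.** Normalize $\min u^*=0$.

In the first branch, use Proposition 2 with failure probability $\beta\eta/S$, conditionally on the past. Put $e_t=\|v_t-u^*-tg^*\mathbf 1\|_\infty$. Then $e_0\le H$, and nonexpansiveness of $\mathcal T$ gives
$$e_{t+1}\le e_t+4\eta(H+2e_t).$$
Hence $e_{1/\eta}\le\frac32(1+8\eta)^{1/\eta}H\le KH$, and $|\widehat g-g^*|\le K\eta H$. There are $S/\eta$ calls to Proposition 2.

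In the second branch, use failure probability $\beta/(S|\mathcal V|)$. There are $S$ calls, and $\log|\mathcal V|=O(S\log(1/\eta))$. With probability at least $1-\beta$, the estimate is accurate at every $v\in\mathcal V$. Lemma 1(a) then gives $0\le\widehat g\le g^*\le1$, which settles the case $H>1/\eta$.

If $H\le1/\eta$, round $u^*$ down to $v\in\mathcal V$. Then $\mathcal T(v)-v\ge g^*-\eta$, so $\widehat g\ge g^*-\eta-8\eta(H+\eta)$. ∎

## Appendix D: The Empirical Robust MDP

In this appendix the set is a divergence set, $\alpha=\alpha(p_\wedge)$, and $\eta=\sqrt{3L/(np_\wedge)}\le1/4$. Let $\Omega$ be the event that $|\widehat p_{s,a}-p_{s,a}|\le\eta p_{s,a}$ for all rows. Chernoff's bound gives $\mathbb P(\Omega^c)\le2S^2Ae^{-L}$. On $\Omega$, the empirical and nominal supports agree.

**Lemma 5.** *Fix a deterministic $\gamma\le1-1/n$, and define $\widehat v,\widehat\pi$ as in Algorithm 2 for this $\gamma$. On $\Omega$, outside an event of probability at most $2S(n^2+3)e^{-L}$,*
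$$\|\widehat{\mathcal T}_\gamma(v_\gamma^*)-v_\gamma^*\|_\infty\le K\alpha(1+\operatorname{Span}v^*_\gamma),\tag{7}$$
$$\mathcal T_\gamma^{\widehat\pi}(\widehat v)\ge\widehat v-K\alpha(1+\operatorname{Span}\widehat v)\mathbf 1.\tag{8}$$

*Proof.* Work on $\Omega$ and fix $s$. For a tuple $y=(y_a)_a$ of admissible payoffs, put $\Psi(y)=A^{-1}\sum_aC(p_{s,a},y_a)$. Define $\widehat\Psi$ in the same way from the empirical rows.

*Step 1: the policy is empirically greedy.* Suppose first that the policy plays an action with $\widehat y_a\ge0$ on its support. This action guarantees $\widehat v(s)$ in both models, so it is greedy and (8) holds at $s$.

Otherwise $\widehat y$ is admissible. By Proposition 1 and continuity of the empirical price on $(w_0,\infty)$, we have $\widehat\Psi(\widehat y)=\delta$. Let $\bar\lambda=A^{-1}\sum_a\widehat\lambda_a$ and $\widehat R=1+\operatorname{Span}\widehat v$. The dual points $(\widehat\theta_a-h\widehat\lambda_a,\widehat\lambda_a)$ show that
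$$\widehat\Psi(\widehat y-h)\ge\delta-h\bar\lambda\qquad(h\ge0).\tag{9}$$
The left side vanishes at $h=\widehat R$. So $\bar\lambda\ge\delta/\widehat R>0$, and $\widehat\pi(\cdot|s)$ is well defined. Averaging (2) over actions gives
$$\mathcal T_\gamma^{\widehat\pi}(\widehat v)(s)-\widehat v(s)\ge\frac{\bar J-\delta}{\bar\lambda},\qquad \bar J=\frac1A\sum_aJ_{p_{s,a}}(\widehat\theta_a,\widehat\lambda_a).\tag{10}$$
In the empirical model the same argument has $\delta$ in place of $\bar J$. Hence $\widehat{\mathcal T}_\gamma^{\widehat\pi}(\widehat v)=\widehat v$.

Put $\xi=\sqrt{\kappa L/(nA\delta)}$ and $\zeta=2\xi+4k^2\eta^2/\delta$. Then $\min\{\eta,\zeta\}\le K\alpha$. If $\eta\le\zeta$, Lemma 2 proves (7) and (8). Assume from now on that $\zeta<\eta\le1/4$.

*Step 2: averaging over actions.* Let $y$ be an admissible tuple that is independent of the samples at $s$. The average $\bar Z$ of the terms $Z$ in Lemma 3 is a mean of $nA$ independent centered variables. They are bounded by $\kappa$ and have average variance at most $2\kappa\Psi(y)$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
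$$|\bar Z|\le2\xi\sqrt{\delta\Psi(y)}+\xi^2\delta\le2\xi(\delta+\Psi(y)).$$
By (3) and $\delta\le1$, the average remainder in (4) is at most $4k^2\eta^2\delta^{-1}(\delta+\Psi(y)+\widehat\Psi(y))$. Thus
$$|\widehat\Psi(y)-\Psi(y)|\le\zeta\big(\delta+\Psi(y)+\widehat\Psi(y)\big).\tag{11}$$
In particular, if one of $\Psi(y),\widehat\Psi(y)$ exceeds $\delta$, the other exceeds $(1-3\zeta)\delta$. We use (11) for at most $n^2+3$ tuples per state.

*Step 3: proof of (7).* Take $v=v_\gamma^*$. Let $\tau,\widehat\tau$ be the true and empirical updates at $s$, and let $\Phi,\widehat\Phi$ be the corresponding average prices. They share the same $w_0$.

At $w_+=\tau+3\zeta R$, (1) gives $\Phi(w_+)\le(1-3\zeta)\delta$. By (11), $\widehat\Phi(w_+)\le\delta$, so $\widehat\tau\le w_+$.

Suppose $\widehat\tau<\tau-4\zeta R$. Then the deterministic level $w_-=\tau-\zeta R$ exceeds $w_0$. It satisfies $\Phi(w_-)>\delta$ and, by (1), $\widehat\Phi(w_-)\le(1-3\zeta)\delta$. This contradicts (11). Hence $|\widehat\tau-\tau|\le4\zeta R$.

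*Step 4: proof of (8).* For $\omega\in\{0,1/n,\dots,n\}$, consider the contraction that equals the constant $\omega$ at $s$ and equals $\widehat{\mathcal T}_\gamma$ at all other states. Its fixed point $v^\omega$ is independent of the samples at $s$. By contraction, $\|v^\omega-\widehat v\|_\infty\le|\omega-\widehat v(s)|$. Apply (11), conditionally on the other samples, to each of the tuples
$$y_a^\omega=r(s,a,\cdot)+\gamma v^\omega-\omega-2/n$$
that is admissible.

By Step 1 we may assume that $\widehat y$ is admissible. Since $0\le\widehat v\le n$, some $\omega$ lies within $1/n$ of $\widehat v(s)$. For this $\omega$ we have $\widehat y-4/n\le y^\omega\le\widehat y$. So $y^\omega$ is admissible and $\widehat\Psi(y^\omega)\le\delta$. By (11) and (9),
$$\Psi(\widehat y)\ge\Psi(y^\omega)\ge\widehat\Psi(y^\omega)-3\zeta\delta\ge\delta-4\bar\lambda/n-3\zeta\delta.$$

Inequality (4) implies $C-J_p(\widehat\theta,\widehat\lambda)\le2\eta^2(M+\widehat M)$. On $\Omega$ this holds for every admissible payoff, including the data-dependent $\widehat y_a$. Hence
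$$\bar J\ge(1-\zeta)\Psi(\widehat y)-2\zeta\delta\ge\delta-4\bar\lambda/n-6\zeta\delta.$$
Since $\bar\lambda\ge\delta/\widehat R$, the right side of (10) is at least $-4/n-6\zeta\widehat R$. As $\alpha\ge1/n$, this proves (8). ∎

**Proof of Theorem 2.** Apply Lemma 5 to each of the $n$ possible discount factors. The total failure probability is at most $10S^2An^3e^{-L}=\beta$.

On $\Omega$ we have $\widehat p_\wedge/p_\wedge\in[3/4,5/4]$. Since $1/n\le\alpha\le1$, the chosen discount factor satisfies $c\alpha\le1-\gamma\le K\alpha$. Contraction, (7) and Lemma 1(b) give
$$\|\widehat v-v_\gamma^*\|_\infty\le\frac{K\alpha H}{1-\gamma}\le KH,\qquad\text{and so}\qquad\Big\|\widehat v-\frac{g^*\mathbf 1}{1-\gamma}\Big\|_\infty\le KH.$$
This proves the gain bound and shows that $\operatorname{Span}\widehat v\le KH$. Now (8) and Lemma 1(c) give $g^*\ge g^{\widehat\pi}\ge g^*-K\alpha H$. ∎

**Proof of Corollary 1.** For the first claim, run $\widetilde O(1/(1-\gamma))$ steps of value iteration with fresh copies of $\widetilde{\mathcal T}_\gamma$, clipping the iterates to $[0,1/(1-\gamma)]$. Each step has error $O(\eta/(1-\gamma))$, so $\eta\asymp\varepsilon(1-\gamma)^2$ suffices.

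For the second claim, apply Lemma 5 at the given $\gamma$. Both spans are at most $1/(1-\gamma)$. By (7), $\|\widehat v-v_\gamma^*\|_\infty\le K\alpha(1-\gamma)^{-2}$. By (8), the fixed point of $\mathcal T_\gamma^{\widehat\pi}$ is at least $\widehat v-K\alpha(1-\gamma)^{-2}$. Choose $n$ so that $\alpha\le c\varepsilon(1-\gamma)^2$. ∎

## Appendix E: Lower Bounds

**Proof of Theorem 3.** The states are $0,\dots,S-1$, and the reward is $1$ at state $0$ and $0$ elsewhere. Each action at state $s$ is independently *good* with probability $\varphi_s$. A good action moves deterministically to $0$. Any other action moves deterministically to $\max\{s,1\}$.

Let $\bar\varphi_s$ be the realized fraction of good actions. Put
$$\chi_0=\delta/\bar\varphi_0,\qquad \chi_s=1-\delta/\bar\varphi_s\ \ (s\ge1),\qquad \chi_*=\min_{s\ge1}\chi_s,\qquad U=\frac1{\chi_0+\chi_*}.$$
If all $\chi_s$ lie in $(0,1/2)$, then the Bellman equation is solved by
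$$u^*(0)=U,\qquad u^*(s)=(\chi_s-\chi_*)U\ \ (s\ge1),\qquad g^*=\chi_*U.$$

To check this, note that $\min u^*=0$. Lowering the expected bias of a good action to $w\in[0,U]$ therefore costs $1-w/U$. Take $w=\chi_sU$ at $s\ge1$ and $w=(1-\chi_0)U$ at $0$. At these levels the other actions cost nothing, and the average price is exactly $\delta$. Proposition 1 gives $\mathcal T(u^*)(s)=\chi_sU$ for $s\ge1$ and $\mathcal T(u^*)(0)=1+(1-\chi_0)U$, as required.

Under the null prior, let $\varphi_0=\delta\bar H$ and $\varphi_s=\delta/(1-1/\bar H)$ for $s\ge1$. Alternative $i\ge1$ changes only $\varphi_i$, to $\delta/(1-(1-12\varepsilon)/\bar H)$. Let $A\to\infty$. Under each prior, $H\le\bar H$ with probability tending to one. The gain converges in probability to $1/2$ under the null, and to $(1-12\varepsilon)/(2-12\varepsilon)\le1/2-3\varepsilon$ under each alternative. For large $A$, the transcript laws of a successful algorithm under the null and under any alternative are thus at total variation distance at least $1/3$.

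Under the null, some state $i\ge1$ receives at most $N/(S-1)$ queries in expectation. The two values of $\varphi_i$ lie in $[\delta,4\delta/3]$ and differ by at most $K\delta\varepsilon/\bar H$. The first query of an action at $i$ therefore contributes at most $K\delta\varepsilon^2/\bar H^2$ to the KL divergence between the transcript laws. All other queries contribute nothing. Pinsker's inequality gives $N\ge cS\bar H^2/(\delta\varepsilon^2)$. ∎

For Theorem 4 we use the following form of Assouad's lemma.

**Lemma 6.** *Let an instance be indexed by $I$ independent uniform bits. Suppose each row depends on at most one bit, and flipping that bit changes the row by at most $Kx^2$ in KL divergence. If $N\le cI/x^2$, then any guess of the bits is wrong on more than $I/10$ of them with probability at least $1/3$.*

*Proof.* Flipping one bit changes the transcript law, in KL divergence, by at most $Kx^2$ times the expected number of queries that depend on it. The average of this over bits and instances is at most $Kx^2N/I$. By the inequalities of Pinsker and Jensen, the expected fraction of errors is at least $\frac12\big(1-\sqrt{Kx^2N/(2I)}\big)\ge2/5$. A variable in $[0,1]$ with mean at least $2/5$ exceeds $1/10$ with probability at least $1/3$. ∎

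**Proof of Theorem 4.** We use the ring of Definition 1. All success probabilities will lie in $[1/8,7/8]$, so the irreducibility and $p_\wedge$ conditions hold.

Write $d(w,\vartheta)$ for the price of changing a success probability from $\vartheta$ to $w$. For TV it equals $|w-\vartheta|$. For divergences, $\partial_w^2d$ lies between positive constants on $[1/8,7/8]^2$. On that square,
$$c(w-\vartheta)^2\le d(w,\vartheta)\le K(w-\vartheta)^2,\qquad|\partial_wd(w,\vartheta)|\le K|w-\vartheta|.\tag{12}$$
Let the number of anchors be $A_0=\lceil A\delta/d(1/2,3/4)\rceil$. Since $A\delta\ge1$ and $\delta$ is small, $A_0\le KA\delta\le A/2$.

*Case 1: the terms proportional to $A$.* Let $0<x\le\delta$. At each decision state, form $A_1=\lfloor A/4\rfloor$ pairs of non-anchor actions. In each pair, a hidden bit decides which member has success probability $1/2+x$ and which has $1/2-x$. The anchors have the probability $\vartheta_0\in(1/2,3/4]$ determined by
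$$A_0\,d(\tfrac12,\vartheta_0)+A_1\,d(\tfrac12,\tfrac12+x)=A\delta.$$
Such a $\vartheta_0$ exists by the intermediate value theorem. All remaining actions have probability $1/2$. By Proposition 1, $u^*=0$ and $g^*=1/2$ solve the Bellman equation.

Given a stationary policy, guess that the better member of each pair is the one with larger weight, breaking ties by a fixed rule. Let $M_i$ be the number of wrong guesses at decision state $i$. We build a stationary adversary in two stages.

First, lower every probability above $1/2$ to $1/2$, except for the better members of wrongly guessed pairs. In such a pair the worse member has at least as much weight as the better one. So the expected reward at $i$ is at most $1/2$, and a budget of $M_i\,d(1/2,1/2+x)$ is left over.

Second, lower all $A$ probabilities by a further $\Delta_i\le x$.

- For TV this costs at most $A\Delta_i$. So $\Delta_i=M_ix/A$ is feasible.
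- For divergences, (12) bounds the cost by $K\Delta_i(A_0+2Ax)\le KA\delta\Delta_i$. So $\Delta_i=cM_ix^2/(A\delta)$ is feasible.

Leave the outcome states unperturbed. The trajectory then cycles through the ring, so $g^\pi\le\frac12-\frac1{2m}\sum_i\Delta_i$. If more than a tenth of the $I=mA_1$ bits are wrong, the loss exceeds $cx$ for TV and $cx^2/\delta$ for divergences.

Take $x=K\varepsilon$ for TV and $x=K\sqrt{\varepsilon\delta}$ for divergences, so that this loss exceeds $\varepsilon$. The condition $\varepsilon\le c\delta$ ensures $x\le\delta$. Lemma 6 gives $N\ge cSA/\varepsilon^2$ and $N\ge cSA/(\delta\varepsilon)$, respectively.

*Case 2: the term $S/\varepsilon^2$ for divergences.* Give every non-anchor action success probability $1/2$, and change its reward to the constant $1/2$. Let $w(\vartheta)$ be the least $w$ with $A_0\,d(w,\vartheta)\le A\delta$. Choose $\vartheta_0\in(1/2,3/4]$ with $w(\vartheta_0)=1/2$.

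Mixing both distributions with the point mass at $i^-$ does not increase $d$. Hence $w(\vartheta)/\vartheta$ is nondecreasing, and for $x\le1/8$,
$$w(\vartheta_0+x)\ge\tfrac12+\tfrac x2,\qquad w(\vartheta_0-x)\le\tfrac12-\tfrac x2.$$

Group the decision states into $I=S/6$ consecutive pairs. In each pair, a hidden bit decides which state has anchor probability $\vartheta_0+x$ and which has $\vartheta_0-x$. By Proposition 1, the one-step value at a decision state with anchor probability $\vartheta$ is $\max\{1/2,w(\vartheta)\}$.

The adversary cannot leave the ring. Each block of four steps therefore contains three one-step values equal to $1/2$ and one equal to $w(\vartheta_0+x)$. Their mean is $g^*$. Partial sums of the deviations from $g^*$ give a bias of span at most $1$, so $H\le2$.

Let the adversary lower all anchors to $w(\vartheta)$. Guess each bit according to whether the policy puts weight at least $1/2$ on the anchors at the first state of the pair. A wrong guess loses at least $x/4$ in that block, and no state earns more than its one-step value. If more than a tenth of the guesses are wrong, the gain falls by more than $x/160$. Taking $x=160\varepsilon$ in Lemma 6 gives $N\ge cS/\varepsilon^2$.

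The larger of the bounds in the two cases is at least half their sum, which completes the proof. ∎
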